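# Every Subdomain Counts: Convergence Rates for Two-Level Restricted Additive Schwarz Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted additive Schwarz (RAS) is a standard parallel preconditioner for sparse linear systems. It usually outperforms the symmetric additive Schwarz method (AS). However, a convergence rate for two-level RAS with classical coarse spaces has remained open beyond one space dimension. This paper proves such rates for symmetric M-matrices, starting from the coverage viewpoint of model-heterogeneous federated learning. When each unknown is averaged over all subdomains covering it and the coarse restriction is suitably adapted, every two-level bound for AS transfers to RAS, with a loss depending only on coverage counts. We then treat the original method, with Boolean weights and the usual Galerkin coarse correction. For the Poisson problem in any dimension, with subdomain size $H$ and small overlap $\delta$, we obtain the convergence factor $1-c\delta/H$, independently of the mesh size and the number of subdomains. Explicit examples show that the general transfer fails if either the averaging or the adapted restriction is dropped.

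## 1 Introduction

Schwarz methods solve a large linear system by solving overlapping subproblems in parallel and combining the results. AS adds the local corrections. RAS [1] combines them through a partition of unity, and it is the default Schwarz variant in PETSc. The theory of AS is well developed [2]. With a standard coarse space, its condition number is $O(1+H/\delta)$ for any number of subdomains [3]. That theory rests on self-adjointness in the energy inner product, which RAS lacks. Finding a comparable theory for RAS is a long-standing problem [2, 4, 5].

We address two questions. *Under what conditions does RAS inherit the two-level guarantees of AS?* And *is the standard two-level RAS method provably scalable in two or more dimensions?*

Our starting point is the analysis of heterogeneous federated learning by Zhou, Lan, Venkataramani and Ding [6]. They describe local models by masks and average each parameter over the clients that cover it. They then apply Jensen's inequality on each covering set, so that the aggregation enters their bound only through coverage counts. With exact local solves, this aggregation rule is a weighted RAS iteration. We find a weighting of the unknowns in which the Jensen step becomes an exact identity. Its remainder measures the disagreement between local solutions, and controlling this disagreement lets us glue them into one vector of small energy. The classical AS estimates then apply to that vector.

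This gives two results. Theorem 1 transfers AS bounds to coverage-averaged RAS for arbitrary subdomains and coarse spaces. Theorem 2 uses the same identities to bound the unmodified two-level RAS preconditioner on the Poisson model problem with small overlap. To our knowledge, it is the first rate for this preconditioner in dimension $d\ge2$ that is uniform in the mesh size and the number of subdomains.

## 2 Background

**Additive Schwarz.** Consider $A\theta=b$, where $A$ is symmetric positive definite and indexed by a finite set $V$. Write $a(v,w)=v^\top Aw$ and $\|v\|_A^2=a(v,v)$. For subdomains $\Omega_1,\dots,\Omega_N\subset V$ with restriction matrices $R_n$, set
$$G_n=R_n^\top(R_nAR_n^\top)^{-1}R_n,\qquad P_n=G_nA .$$
Let the columns of $Z$ be a basis of a coarse space $V_0$, and set $G_0=Z(Z^\top AZ)^{-1}Z^\top$ and $P_0=G_0A$. Each of $P_0,\dots,P_N$ is an $A$-orthogonal projection. The two-level AS preconditioner is $B_{\rm AS}=G_0+\sum_nG_n$. Sums over $n$ always run from $1$ to $N$.

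**Restricted additive Schwarz.** By *weights* we mean nonnegative diagonal matrices $D_n$, supported on $\Omega_n$, with $\sum_nD_n=I$. The original method uses Boolean weights. The one-level and two-level RAS preconditioners are
$$B=\sum_nD_nG_n,\qquad B_\sigma=B+G_0(I-\sigma AB).\tag{1}$$
Here $\sigma=0$ gives the additive form and $\sigma=1$ gives the hybrid form.

## 3 Related Work

**Convergence analysis of RAS.** Frommer and Szyld [7] proved convergence and comparison theorems for M-matrices in weighted maximum norms. These do not quantify the benefit of a coarse space. Efstathiou and Gander [8] identified RAS with Lions's parallel Schwarz method. Cai, Dryja and Sarkis [9] obtained condition number bounds for a symmetric modification with harmonic overlap. The closest work to Theorem 2 is that of Sarkis and Dryja [4], who proved convergence bounds for RAS in one dimension.

**Coarse spaces designed for RAS.** Strehlow, Ma and Scheichl [10] and Nataf and Parolin [11] proved rates for two-level RAS with coarse spaces built from specially designed local eigenproblems. Their results go beyond M-matrices, but they do not cover the classical coarse spaces.

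**Tools from other settings.** The weights $1/(\text{coverage})$ already appear in [1]. What we take from [6] is the analysis over covering sets. The stochastic interpretation of Schwarz iterations is due to Lions [12]. For coverage weights, our functions $\rho_n$ are the energy-minimizing partition of unity of [13, 14]. Galerkin approximation of a nonreversible Markov operator in a stationary weighted norm is familiar from temporal-difference learning [15], and nonsymmetric two-grid theory is developed in [16]. The new steps here are the gluing estimates and the comparison of the weighted coarse problem with the usual one.

## 4 Methodology

### 4.1 Problem Formulation for RAS with Arbitrary Masks

Let $m_n$ be the indicator mask of $\Omega_n$, and let $\mathcal N^{(i)}=\{n:i\in\Omega_n\}$. Given $\theta$, subdomain $n$ returns $\theta+G_n(b-A\theta)$. Unknowns outside the mask are frozen rather than set to zero, so the model reduction noise of [6] does not arise. Averaging each unknown over its covering set corresponds to the **coverage weights**
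$$D_n(i)=m_n(i)/|\mathcal N^{(i)}|.\tag{2}$$

For any weights, put $T=BA$ and $E=I-T$. If $f$ is the current error, the local errors are $u_n=(I-P_n)f$ and the aggregated error is $Ef=\sum_nD_nu_n$. Note that $u_n=f$ outside $\Omega_n$ and $Au_n=0$ on $\Omega_n$.

Define $\nu$ by $B^\top\nu=\mathbf 1$. Lemma 1 shows that $\nu$ exists and is nonnegative. The **adapted restriction** is $Y^\top$, where $Y=B^\top\operatorname{diag}(\nu)Z$. One round of the corresponding method is
$$\theta'=\theta_q+\tfrac12B(b-A\theta_q),\qquad \theta_{q+1}=\theta'+Z(Y^\top AZ)^{-1}Y^\top(b-A\theta').\tag{3}$$
The initial iterate $\theta_0$ is the result of one coarse step from an arbitrary guess. If some nonzero coarse vectors vanish on the support of $\nu$, we let $Z$ span a complement of their subspace in $V_0$.

### 4.2 Notations and Assumptions

**Assumption 1** (M-matrix). *$A$ is symmetric positive definite, $a_{ij}:=-A_{ij}\ge0$ for $i\ne j$, and $k:=A\mathbf 1\ge0$.*

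Every symmetric positive definite matrix with nonpositive off-diagonal entries takes this form after symmetric scaling by $\operatorname{diag}(A^{-1}\mathbf 1)$.

**Assumption 2** (Stable decomposition). *Every $v$ can be written as $v=z+\sum_nv_n$, with $z\in V_0$, $\operatorname{supp}v_n\subset\Omega_n$ and*
$$\sum_n\|v_n\|_A^2\le K\|v\|_A^2 .$$

This is the usual hypothesis of AS theory, with the bound on $z$ omitted. In particular, it holds with $K=1/\lambda_{\min}(B_{\rm AS}A)$ [2, Chapter 2].

Products of vectors are entrywise, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. We write
$$\langle v,w\rangle_\nu=\langle\nu,vw\rangle,\qquad \|v\|_\nu^2=\langle v,v\rangle_\nu,\qquad \|f\|_*=\min_{z\in V_0}\|f-z\|_\nu .$$
The reduction of $V_0$ described after (3) does not change the seminorm $\|\cdot\|_*$.

We view $A$ as a graph with edge weights $a_{ij}$. Each $i$ is also joined, with weight $k(i)$, to a ground vertex at which all vectors vanish. For an oriented edge $e$, let $\nabla_ev$ and $\bar v(e)$ be the difference and the mean of $v$ at its endpoints. Then $a(v,w)=\sum_ea_e\nabla_ev\,\nabla_ew$.

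### 4.3 Convergence Analysis

We use the minimum coverage index of [6] and its upper counterpart,
$$\Gamma_{\min}=\min_i|\mathcal N^{(i)}|,\qquad \Gamma=\max_i|\mathcal N^{(i)}| .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the masks satisfy $\Gamma_{\min}\ge1$, and use the coverage weights (2). Then (3) is well defined, and its errors $f_q=A^{-1}b-\theta_q$ satisfy*
$$\|f_{q+1}\|_*^2\le\Big(1-\frac1{K_1}\Big)\|f_q\|_*^2,\qquad K_1=16\,\Gamma\,(1+\sqrt\Gamma\,K).$$
*The iteration matrix has spectral radius at most $(1-1/K_1)^{1/2}$.*

The condition $\Gamma_{\min}\ge1$ only says that the subdomains cover $V$. Section 6 shows that no result of this generality holds for the standard preconditioners (1). For those we use the geometry of the model problem.

**Assumption 3** (Poisson model problem). *Let $d\ge2$ and $V=\{1,\dots,M-1\}^d$. Let $A$ be the $(2d+1)$-point Dirichlet Laplacian with unit edge weights. Divide $\{0,\dots,M\}^d$ into closed lattice cubes $Q_n$ of side $H$, where $H$ is a proper divisor of $M$. For an integer $\delta\ge1$, let*
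$$\Omega_n=\{i\in V:\operatorname{dist}_\infty(i,Q_n)<\delta\}.$$
*Each weight $D_n$ is supported on $Q_n$. The space $V_0$ consists of the functions that are multilinear on each cell and vanish on the boundary.*

This includes every Boolean assignment of nodes to cells containing them. Both $H$ and $\delta$ are measured in mesh widths.

**Theorem 2.** *There are constants $c,C>0$, depending only on $d$, such that under Assumption 3 with $\delta\le cH$,*
$$\big\|(I-\tfrac12B_\sigma A)^q\big\|_2\le CM^2\Big(1-\frac{c\delta}H\Big)^q\qquad(q\ge0,\ \sigma\in\{0,1\}).$$
*In particular, the spectral radius of $I-\frac12B_\sigma A$ is at most $1-c\delta/H$. Left-preconditioned GMRES reduces the preconditioned residual by a factor $\zeta$ within $O\big((H/\delta)\log(M/\zeta)\big)$ iterations.*

**Proof outline.** The weights $D_n$ have jumps, so aggregation can increase the energy greatly. We therefore measure errors with $\nu$. The following three lemmas hold under Assumption 1 for arbitrary weights. The first constructs a second partition of unity from $\nu$.

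**Lemma 1.** *$B$ is invertible and $\nu\ge k$. The vectors $\rho_n=G_nD_n\nu$ are nonnegative, vanish outside $\Omega_n$, and sum to $\mathbf 1$. Moreover,*
$$\langle D_n\nu,v^2\rangle\le\|v\|_A^2\qquad\text{whenever }\operatorname{supp}v\subset\Omega_n.\tag{4}$$

For a vector $f$, define the glued vector $g=\sum_n\rho_nu_n$, the dissipation $\mathcal E=\langle Tf,f\rangle_\nu$, and
$$\mathcal G=\sum_n\sum_ea_e\bar\rho_n(e)(\nabla_eu_n)^2+\tfrac12\langle k,f^2\rangle,\qquad \mathcal V=\sum_n\langle D_n\nu,(u_n-Ef)^2\rangle .$$
Thus $\mathcal G$ measures the local energies, and $\mathcal V$ is the remainder in Jensen's inequality over the covering sets. Let $F_e=\sum_n\bar\rho_n(e)\nabla_eu_n$, with the term $\frac12\nabla_ef$ added on ground edges.

**Lemma 2.** *We have $\sum_ea_eF_e^2\le\mathcal G$ and, for every $v$,*
$$2\mathcal E=2\mathcal G+\mathcal V+\|Tf\|_\nu^2,\tag{5}$$
$$\langle Tf,v\rangle_\nu=2\sum_ea_eF_e\nabla_ev-a(g,v).\tag{6}$$

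These identities bound the energy of $g$ without any estimate on the gradients of $\rho_n$.

**Lemma 3.** *We have*
$$\|g\|_A^2\le2\mathcal E+2\|Tf\|_\nu\|Ef-g\|_\nu.\tag{7}$$
*For coverage weights,*
$$\|g\|_A^2\le4\sqrt\Gamma\,\mathcal E,\qquad\|f-g\|_\nu^2\le4\Gamma\,\mathcal E.\tag{8}$$

Theorem 1 follows by applying Assumption 2 to $g$. For Theorem 2, we prove an analogue of (8) from the cell geometry. We then use (6) to show that the adapted and Galerkin coarse equations agree up to a relative error $O(\sqrt{\delta/H})$. Complete proofs are in the Appendix.

## 5 Interpreting and Applying the Framework

**Discussion on the role of coverage.** The glued vector uses every subdomain with $\rho_n(i)>0$, whereas $\mathcal V$ sees only those with $D_n(i)>0$. Coverage weights give each covering subdomain a share of at least $1/\Gamma$. Hence $\mathcal V$ controls every disagreement that affects $g$, and Theorem 1 needs no geometric assumption.

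**Discussion on the role of overlap.** The order $H/\delta$ in Theorem 2 matches the bound of Dryja and Widlund [3], which is sharp for AS [17]. Small overlap is used to make the nonsymmetric part of the method a small perturbation when tested against coarse functions. The factor $\frac12$ is irrelevant to GMRES, whose iterates do not change when the preconditioner is scaled.

**Applying the main results.** Any known AS estimate for a symmetric M-matrix can be inserted into Theorem 1. For linear finite elements on nonobtuse meshes, examples include $K=O(1+H/\delta)$ from [3] and the contrast-independent bounds of [18], under their respective hypotheses. The additional setup is one solve of $(\sum_nG_n)\mu=\mathbf 1$, after which $\nu(i)=|\mathcal N^{(i)}|\mu(i)$. The same system is solved when constructing energy-minimizing bases [14]. In Theorem 2, $\nu$ appears only in the proof.

## 6 Examples

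The following exact examples show why Theorem 1 needs both of its design choices.

**Boolean weights with the Galerkin restriction.** Let $A=\operatorname{tridiag}(-1,2,-1)$ have odd size $L\ge5$. Let node $i$ own the subdomain $\{i-1,i,i+1\}\cap V$. Let $V_0$ be piecewise linear with nodes at the even integers. Linear interpolation leaves a remainder supported on the odd nodes, so $K=1$ and $\Gamma=3$.

The value $(Ef)(i)$ depends only on $f(i\pm2)$. Thus the vectors supported on odd nodes form an invariant subspace of $E$, and $P_0$ annihilates this subspace. On it, $E$ is nonnegative and has the principal submatrix $\operatorname{tridiag}(\frac12,0,\frac12)$ of size $(L-3)/2$. Its Perron root is therefore at least $\cos(2\pi/(L-1))$. Hence $B_\sigma A$ has an eigenvalue in $(0,2\pi^2/(L-1)^2]$.

**Coverage weights with the Galerkin restriction.** Take
$$A=\begin{pmatrix}1&-t\\-t&1\end{pmatrix},\qquad\sqrt{64/65}\le t<1,\qquad\Omega_1=\{1,2\},\quad\Omega_2=\{1\}.$$
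Then $K=1$, $\Gamma=2$ and $Tf=(f_1-tf_2/2,\,f_2)$. The equation
$$(2-\sigma)(y^2+1-t^2)+ty/2=0$$
has a real root $y$. Let $V_0$ be spanned by $z=(t+y,1)$, and put $f=z+(t/2,0)$. Then $Tf=z$ and $a(f,z)=(\sigma-1)a(z,z)$. Consequently $B_\sigma Af=0$, so the preconditioner is singular.

**Arbitrary weights with the adapted restriction.** For the tridiagonal matrix above, take $V$ and all singletons as subdomains, and take $V_0=\{0\}$. Again $K=1$ and $\Gamma=2$. Putting all weight on the singletons makes (3) the damped Jacobi method, whose convergence factor is $1-O(L^{-2})$.

**Limitations.** The proofs use the M-matrix property and do not cover systems such as elasticity. Theorem 2 assumes cubic cells and $\delta\le cH$, and we have not computed $c$. Its Euclidean bound has the prefactor $M^2$. Our GMRES bound is linear in $H/\delta$, whereas conjugate gradients with AS achieves the square root. We do not analyze the cost of computing $\nu$ in Theorem 1.

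## 7 Conclusion

We proved that coverage averaging, together with an adapted coarse restriction, carries the two-level theory of AS over to RAS for symmetric M-matrices. We also proved a scalable rate for standard two-level RAS on the small-overlap Poisson problem in every dimension $d\ge2$. Both results follow from an exact account of what one round of local solves and aggregation dissipates. Extending the analysis to problems without a maximum principle remains open.

## Appendix A: Proof of Theorems

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** The inverse of a nonsingular M-matrix is entrywise nonnegative and has a positive diagonal. Hence $G_n$, $I-P_n$ and $E$ are nonnegative. For $h=A^{-1}\mathbf 1>0$ we have $h-Eh=B\mathbf 1>0$, so $E$ has spectral radius below one. Thus $T^{-1}=\sum_{j\ge0}E^j$, and $B$ is invertible. Multiplying $B^\top\nu=\mathbf 1$ by $A$ gives $T^\top\nu=k$, whence $\nu\ge k$.

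It follows that $\rho_n\ge0$ and $\sum_n\rho_n=B^\top\nu=\mathbf 1$. By definition, $\rho_n$ is supported on $\Omega_n$, and $A\rho_n=D_n\nu$ there. Evaluating $\sum_nA\rho_n=k$ at $j$ gives a formula needed later:
$$\nu(j)=k(j)+\sum_{n:\,j\notin\Omega_n}\ \sum_{i\in\Omega_n}a_{ij}\rho_n(i).\tag{9}$$

Finally, $G_n\operatorname{diag}(D_n\nu)$ is nonnegative with row sums $\rho_n\le1$. Its spectral radius is therefore at most one. Its largest eigenvalue is the maximum of $\langle D_n\nu,v^2\rangle/\|v\|_A^2$ over nonzero $v$ supported on $\Omega_n$. This proves (4). ∎

**Proof of Lemma 2.** The numbers $\bar\rho_n(e)$ sum to $1$ on ordinary edges and to $\frac12$ on ground edges. So $F_e$ is a convex combination, and Jensen's inequality gives $\sum_ea_eF_e^2\le\mathcal G$.

The exact product rule $\nabla(vw)=\bar v\nabla w+\bar w\nabla v$ implies
$$\nabla(\rho u)\nabla v+\nabla u\nabla(\rho v)-\nabla\rho\,\nabla(uv)=2\bar\rho\,\nabla u\nabla v .$$
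Take $\rho=\rho_n$ and $u=u_n$, and sum over edges. Since $\rho_nv$ is supported on $\Omega_n$, we have $a(u_n,\rho_nv)=0$. Therefore
$$a(\rho_nu_n,v)-a(\rho_n,u_nv)=2\sum_ea_e\bar\rho_n\nabla_eu_n\nabla_ev.\tag{10}$$
Next, suppose each $w_n$ agrees with a common vector $w$ outside $\Omega_n$. Using $\sum_n\rho_n=\mathbf 1$ and $A\rho_n=D_n\nu$ on $\Omega_n$, we get
$$\sum_na(\rho_n,w_n)=\langle k,w\rangle+\Big\langle\nu,\sum_nD_nw_n-w\Big\rangle.\tag{11}$$
Summing (10) over $n$ and applying (11) with $w_n=u_nv$ and $w=fv$ gives (6).

For (5), take $v=u_n$ in (10), so that its first term vanishes. Sum over $n$ and apply (11) with $w_n=u_n^2$ and $w=f^2$. This yields
$$2\mathcal G=\|f\|_\nu^2-\sum_n\langle D_n\nu,u_n^2\rangle=\|f\|_\nu^2-\|Ef\|_\nu^2-\mathcal V .$$
Since $\|f\|_\nu^2-\|Ef\|_\nu^2=2\mathcal E-\|Tf\|_\nu^2$, we obtain (5). ∎

**Proof of Lemma 3.** Put $\tau=\|Tf\|_\nu$ and $r=\|Ef-g\|_\nu$. Taking $v=g$ in (6) gives
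$$\|g\|_A^2\le2\sqrt{\mathcal G}\,\|g\|_A-\mathcal E+\langle Tf,f-g\rangle_\nu\le\tfrac12\|g\|_A^2+2\mathcal G-\mathcal E+\tau^2+\tau r .$$
By (5), $2\mathcal G+\tau^2\le2\mathcal E$. This proves (7).

Now use coverage weights. The value $g(i)$ is a convex combination of the $u_n(i)$ with $n\in\mathcal N^{(i)}$, and each such $n$ has $D_n(i)\ge1/\Gamma$. Hence $r^2\le\Gamma\mathcal V$. By (5),
$$2\tau r\le\sqrt\Gamma(\tau^2+\mathcal V)\le2\sqrt\Gamma\,\mathcal E,\qquad(\tau+r)^2\le(1+\Gamma)(\tau^2+\mathcal V)\le4\Gamma\mathcal E .$$
These two bounds give (8). ∎

### A.2 Proof of Theorem 1

**Well-posedness.** By (5) and (8),
$$\mathcal E(f)=0\iff\|f\|_\nu=0,\quad\text{and in that case } g=0\text{ and }\|Tf\|_\nu=0.\tag{12}$$
The matrix $Y^\top AZ=Z^\top\operatorname{diag}(\nu)TZ$ therefore has a positive definite symmetric part. After a coarse step, the error satisfies $\langle Tf,z\rangle_\nu=0$ for all $z\in V_0$.

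**Upper bound for $\|f\|_*$.** Let $S=\sum_nG_n$ and $\mu(i)=\nu(i)/|\mathcal N^{(i)}|$, so that $S\mu=\mathbf 1$. The matrix $S$ is symmetric and entrywise nonnegative. Using $2v(i)v(j)\le v(i)^2+v(j)^2$, we get $\langle\mu v,S(\mu v)\rangle\le\langle\mu,v^2\rangle$. If $v=\sum_nv_n$ with $\operatorname{supp}v_n\subset\Omega_n$, then
$$\langle\mu,v^2\rangle=\sum_na(G_n(\mu v),v_n)\le\langle\mu v,S(\mu v)\rangle^{1/2}\Big(\sum_n\|v_n\|_A^2\Big)^{1/2}.$$
Thus $\|v\|_\nu^2\le\Gamma\sum_n\|v_n\|_A^2$. Assumption 2, applied to $g$, now gives $\|g\|_*^2\le\Gamma K\|g\|_A^2$. With (8),
$$\|f\|_*^2\le2\|f-g\|_\nu^2+2\|g\|_*^2\le\tfrac12K_1\mathcal E.\tag{13}$$

**One round.** Let $z_*$ attain $\|f\|_*$. Expand $\|f-z_*-\frac12Tf\|_\nu^2$ and use $\|Tf\|_\nu^2\le2\mathcal E$. For arbitrary weights and arbitrary $f$, this gives
$$\|f-\tfrac12Tf\|_*^2\le\|f\|_*^2-\tfrac12\mathcal E+\langle Tf,z_*\rangle_\nu.\tag{14}$$
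For $f=f_q$ the last term is zero. The coarse step does not change $\|\cdot\|_*$, so (13) and (14) prove the contraction.

**Spectral radius.** Let $f$ be a possibly complex eigenvector with eigenvalue $\lambda\ne0$. Its real and imaginary parts lie in the range of the coarse step. If either has positive seminorm $\|\cdot\|_*$, adding their contraction inequalities gives $|\lambda|^2\le1-1/K_1$.

Otherwise, each part has $\mathcal E=\langle Tf,f-z_*\rangle_\nu=0$. By (12), the vectors $f$, $Tf$ and $T^2f$ vanish on $\operatorname{supp}\nu$. The coarse step then does nothing, and $\lambda f=\frac12(f+Ef)$.

Apply (12) to the entrywise modulus $|f|$. Its local errors lie in $[0,\|f\|_\infty]$, because $I-P_n\ge0$ and $(I-P_n)\mathbf 1=\mathbf 1-G_nk\le\mathbf 1$. Its glued vector is zero, so at each node at least one covering local error vanishes. Hence $E|f|\le(1-1/\Gamma)\|f\|_\infty$. It follows that $|\lambda|\le1-1/(2\Gamma)\le(1-1/K_1)^{1/2}$. ∎

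### A.3 Estimates for the Model Problem

Assumption 3 holds from now on. The symbol $\lesssim$ hides constants depending only on $d$. We put $\varepsilon=\sqrt{\delta/H}$ and take it sufficiently small in terms of $d$.

Let $\mathcal S\subset V$ be the set of nodes on cell interfaces, and let $\mathcal O$ be the set of nodes within distance $\delta$ of $\mathcal S$. Put
$$U_n=\{i\in Q_n\cap V:\operatorname{dist}_\infty(i,\mathcal S)\ge\delta\}.$$
Only $\Omega_n$ covers $U_n$, so $\rho_n=1$ and $g=u_n$ there. Vectors are extended by zero to the boundary. We write $\|v\|_X$ for the Euclidean norm on a set $X$, and $a_R(v)$ for the energy on the edges of a lattice cube $R$.

**Standard lattice inequalities.** A slice of $R$ is the set obtained by fixing one coordinate. Let $R$ have side $s$, and let $X$ be $R$ or a slice. Let $X'$ be a subset of $R$, or of a slice, containing at least a fraction $2^{-d}$ of it. The discrete Poincaré and trace inequalities give
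$$\operatorname{avg}_Xv^2\lesssim\operatorname{avg}_{X'}v^2+s^{2-d}a_R(v).\tag{15}$$

Cover $Q_n$ by cubes of side $4\delta$ inside it, with bounded overlap. Each has at least a fraction $2^{-d}$ of its points in $U_n$. Thus
$$\delta^{-2}\|v\|_{Q_n}^2+\delta^{-1}\|v\|_{Q_n\cap\mathcal S}^2\lesssim a_{Q_n}(v)\qquad\text{if }v=0\text{ on }U_n.\tag{16}$$
The set $Q_n\cap\mathcal O$ lies in $O(\delta)$ slices of $Q_n$. So (15) also gives the small-overlap estimate of [3]:
$$\delta^{-2}\|v\|_{Q_n\cap\mathcal O}^2\lesssim\varepsilon^{-2}\big(a_{Q_n}(v)+H^{-2}\|v\|_{Q_n}^2\big).\tag{17}$$
We also use the standard quasi-interpolant whose interior nodal values are local means. For every $v$, it gives $z\in V_0$ with
$$\|z\|_A^2+H^{-2}\|v-z\|_2^2\lesssim\|v\|_A^2.\tag{18}$$

For $z\in V_0$, let $s_n$ be the largest $|\nabla_ez|$ in $Q_n$. Equivalence of norms on multilinear polynomials gives
$$\sum_nH^ds_n^2\lesssim\|z\|_A^2.\tag{19}$$
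Multilinear functions are discrete harmonic. Hence $Az$ is supported on $\mathcal S$, and (19) gives $\|Az\|_2^2\lesssim H^{-1}\|z\|_A^2$. Testing against $z=P_0v$, we obtain
$$\|P_0v\|_A\lesssim H^{-1/2}\|v\|_{\mathcal S}\qquad\text{for every }v.\tag{20}$$

**Lemma 4.** *For all $n$ and $v$:*

1. *$\rho_n\gtrsim1$ on $Q_n\cap V$.*
2. *$\langle D_n\nu,v^2\rangle\lesssim a_{Q_n}(v)+\delta^{-2}\|v\|_{Q_n\cap\mathcal O}^2$.*
3. *$\delta^{-1}\|v\|_{\mathcal S}^2\lesssim\|v\|_A^2+\|v\|_\nu^2$.*

**Proof.** *Part 1.* Mark the boundary points lying in the relative interior of a face of $Q_n$, and temporarily assign $\rho_n$ the value $1$ there. Each marked point has one neighbor in $V$. That neighbor is interior to $Q_n$, where $A\rho_n=\nu\ge k$. The extended function is therefore superharmonic on $\Omega_n$.

Run a continuous-time simple random walk from $i$, with rate one per edge. By optional stopping, $\rho_n(i)$ is at least the probability of reaching $U_n$ or a marked point no later than leaving $\Omega_n$.

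Superharmonicity gives $\rho_n(i)\ge\rho_n(j)/(2d)$ for neighbors, so it suffices to treat $i$ interior to $Q_n$. Choose coordinates with $Q_n=[0,H]^d$ and $1\le i_l\le H/2$. Let $J$ contain those $l$ for which $\{x_l=0\}$ is a Dirichlet face. Let $\tau$ be the minimum of $\delta^2$ and the first time a coordinate in $J$ hits zero. The remaining coordinates are independent of each other and of $\tau$.

Require each coordinate outside $J$ to stay above $-\delta$ until time $\tau$. Require also that its final value is at least $1$ if $\tau<\delta^2$, and at least $\delta$ if $\tau=\delta^2$. Let $W$ be the one-dimensional walk from zero. Given $\tau=s$, monotonicity in the starting point and the reflection principle bound the probability for one coordinate below by
$$\Pr(\beta\le W_s<\beta+2\delta+2),$$
where $\beta=0$ in the first case and $\beta=\delta-1$ in the second. The first probability is at least $\frac14$, by symmetry and Chebyshev's inequality. The second is positive for every $\delta$ and has a positive limit by the central limit theorem. So all requirements hold with probability $\gtrsim1$.

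By Kolmogorov's inequality, the probability that some coordinate moves by more than $H/4$ before time $\delta^2$ is at most $32d\delta^2/H^2$. Outside this event, the requirements force the walk to reach $U_n$ or a marked point as desired. This proves Part 1 for small $\varepsilon$.

*Part 2.* Extend $v|_{Q_n}$ by even reflection across the interior faces, and multiply by $\max\{0,1-\operatorname{dist}_\infty(\cdot,Q_n)/\delta\}$. The result is supported on $\Omega_n$ and agrees with $v$ on the support of $D_n$. Its energy is bounded by a constant times the stated right-hand side. Now apply (4).

*Part 3.* Fix an interior face of $Q_n$. Let $j$ lie outside $Q_n$ at distance $\delta$ from this face. Suppose its projection $j'$ onto the face has distance at least $(2d+1)\delta$ from the rim. Let $t$ be the normal coordinate measured from $j$ towards $Q_n$, and let $x'$ be the tangential coordinates. The function
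$$\phi=\frac t{2\delta}-\frac{\|x'-j'\|_2^2+(d-1)t(2\delta-t)}{(2d\delta)^2}$$
is discrete harmonic. The box $0<t<2\delta$, $\|x'-j'\|_\infty<2d\delta$ lies in $\Omega_n$. On its side $t=2\delta$ we have $\phi\le1=\rho_n$, and on its other sides $\phi\le0$. The maximum principle gives $\rho_n\ge\phi$ in the box. Evaluating at $t=1$, $x'=j'$ and using (9), we find
$$\nu(j)\ge\frac1{2\delta}-\frac{d-1}{2d^2\delta}\ge\frac1{4\delta}.$$

Cover the face, with bounded overlap, by cubes of side $(8d+4)\delta$ that rest on it and lie in the neighboring cell. In each cube, such points $j$ form at least a fraction $2^{-d}$ of the slice at distance $\delta$. Apply (15) with these points as $X'$ and the slice on the face as $X$. Summing over cubes and faces proves Part 3. ∎

**Lemma 5.** *Let $f$ be arbitrary, let $z_*$ attain $\|f\|_*$, and let $z\in V_0$. Then*
$$\varepsilon^2\|f\|_*^2+\|z_*\|_A^2\lesssim\mathcal E,\tag{21}$$
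$$|\langle Tf,z\rangle_\nu-a(Ef,z)|\lesssim\varepsilon\sqrt{\mathcal E}\,\|z\|_A,\tag{22}$$
$$\|P_0Ef\|_A\lesssim\varepsilon\|f\|_\nu,\qquad\|P_0Tf\|_A\lesssim\varepsilon\|f\|_A,\qquad\|Ef\|_2\lesssim M\|f\|_\nu.\tag{23}$$

**Proof.** We first establish the gluing estimate. Lemma 4(1) and (5) give $\sum_na_{Q_n}(u_n)\lesssim\mathcal G\le\mathcal E$. Each $u_n-g$ vanishes on $U_n$, and $Ef-g=\sum_nD_n(u_n-g)$. Jensen's inequality, Lemma 4(2) and (16) therefore yield
$$\|Ef-g\|_\nu^2+\delta^{-1}\|Ef-g\|_{\mathcal S}^2+\delta^{-2}\|Ef-g\|_2^2\lesssim\sum_na_{Q_n}(u_n-g)\lesssim\mathcal E+\|g\|_A^2 .$$
Substitution into (7) gives $\|g\|_A^2\lesssim\mathcal E+\sqrt{\mathcal E}\|g\|_A$, and so $\|g\|_A^2\lesssim\mathcal E$. Altogether,
$$\|g\|_A^2+\|f-g\|_\nu^2+\delta^{-1}\|Ef-g\|_{\mathcal S}^2+\delta^{-2}\|Ef-g\|_2^2\lesssim\mathcal E.\tag{24}$$

*Proof of (21).* Let $z_g$ be the quasi-interpolant of $g$. By (18), (17), Lemma 4(2) and (24),
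$$\|z_g\|_A^2\lesssim\mathcal E,\qquad\|f\|_*^2\le\|f-z_g\|_\nu^2\lesssim\varepsilon^{-2}\mathcal E .$$
For $z\in V_0$, (20) and Lemma 4(3) give $\|z\|_A^2\lesssim\varepsilon^2(\|z\|_A^2+\|z\|_\nu^2)$. For small $\varepsilon$, this means $\|z\|_A\lesssim\varepsilon\|z\|_\nu$. Apply this to $z_*-z_g$, whose $\nu$-seminorm is at most $2\|f-z_g\|_\nu$.

*Proof of (22).* By (6),
$$\langle Tf,z\rangle_\nu-a(Ef,z)=2\sum_ea_e(F_e-\nabla_eg)\nabla_ez+a(g-Ef,z).$$
We have $F_e=\nabla_eg$ when both endpoints of $e$ lie in one $U_n$. Each cell has only $O(\delta H^{d-1})$ other edges. By (19), the energy of $z$ on all these edges is $\lesssim\varepsilon^2\|z\|_A^2$. Cauchy–Schwarz, Lemma 2 and (24) now bound the sum. The last term is bounded by (20) and (24).

*Proof of (23).* From $\mathcal E\le\|Tf\|_\nu\|f\|_\nu$ and (5), we get $\mathcal E\le2\|f\|_\nu^2$. Lemma 4(3) applied to $g$, together with (24), gives $\|Ef\|_{\mathcal S}^2\lesssim\delta\|f\|_\nu^2$. The first estimate follows from (20).

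Each point of $Q_n\cap\mathcal S$ is joined to the complement of $\Omega_n$ by $\delta$ edges normal to its face. Since $P_nf$ vanishes outside $\Omega_n$, we have $\|P_nf\|_{Q_n\cap\mathcal S}^2\lesssim\delta\|P_nf\|_A^2$. Moreover, $\|P_nf\|_A^2$ is at most the energy of $f$ on the edges touching $\Omega_n$. Summing gives $\|Tf\|_{\mathcal S}^2\lesssim\delta\|f\|_A^2$, and (20) gives the second estimate.

The third follows from (24) and the Poincaré inequality $\|g\|_2\lesssim M\|g\|_A$. ∎

### A.4 Proof of Theorem 2

For an error $f$, put
$$y=P_0f,\qquad p=P_0Tf,\qquad w=y-\sigma p,\qquad\eta=\|y\|_A+4\|p\|_A .$$
The next error is $f'=(I-\frac12B_\sigma A)f=f-\frac12Tf-\frac12w$. Primes denote quantities associated with $f'$.

**Upper bound for $\|f'\|_*$.** Since $P_0Ef=y-p$, estimates (21) and (22) give
$$|\langle Tf,z_*\rangle_\nu|\lesssim(\eta+\varepsilon\sqrt{\mathcal E})\sqrt{\mathcal E}.$$
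The vector $w$ lies in $V_0$, so (14) applies to $f'$. For small $\varepsilon$, Young's inequality gives
$$\|f'\|_*^2\le\|f\|_*^2-\tfrac14\mathcal E+C_1\eta^2,\tag{25}$$
where $C_1\ge1$ depends only on $d$.

**Upper bound for $\eta'$.** Using $T^2=T-ET$, we compute
$$y'=\tfrac12y-\tfrac12(1-\sigma)p,\qquad p'=\tfrac12p+\tfrac12P_0ETf-\tfrac12P_0Tw .$$
By (23) and (5), $\|P_0ETf\|_A\lesssim\varepsilon\sqrt{\mathcal E}$ and $\|P_0Tw\|_A\lesssim\varepsilon\eta$. Hence $\eta'\le\frac58\eta+O(\varepsilon)(\eta+\sqrt{\mathcal E})$. For small $\varepsilon$,
$$\eta'^2\le\tfrac12\eta^2+C_2\varepsilon^2\mathcal E.\tag{26}$$

**Combining the two bounds.** Let $\Phi=\|f\|_*^2+4C_1\eta^2$, and require $4C_1C_2\varepsilon^2\le\frac18$. Then (25), (26) and (21) give
$$\Phi'\le\|f\|_*^2-\tfrac18\mathcal E+3C_1\eta^2\le(1-c_1\varepsilon^2)\Phi,\tag{27}$$
where $0<c_1\le\frac14$ depends only on $d$.

**Passing to the Euclidean norm.** Apply (4) to a coordinate vector, choosing $n$ with $D_n(i)\ge2^{-d}$. This shows $\nu\lesssim1$. With (23) and $\|f\|_A\lesssim\|f\|_2$, it follows that $\Phi\lesssim\|f\|_2^2$.

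In the other direction,
$$z_*=P_0Ef-P_0E(f-z_*)+P_0Tz_* .$$
By (23), for small $\varepsilon$, we get $\|z_*\|_A\lesssim\sqrt\Phi$. The Poincaré inequality then gives $\|f\|_\nu\le\|f\|_*+\|z_*\|_\nu\lesssim M\sqrt\Phi$. Consequently $\|Ef\|_2\lesssim M^2\sqrt\Phi$ by (23), and also $\|w\|_2\lesssim M\sqrt\Phi$.

Since $f'=\frac12(f+Ef-w)$, estimate (27) yields
$$\|f_{q+1}\|_2\le\tfrac12\|f_q\|_2+C_3M^2\lambda^q\|f_0\|_2,\qquad\lambda=(1-c_1\varepsilon^2)^{1/2}\ge\tfrac34 .$$
Summing this recursion gives $\|f_q\|_2\lesssim M^2\lambda^q\|f_0\|_2$. As $\lambda\le1-c_1\delta/(2H)$, the operator bound follows.

Finally, GMRES minimizes the preconditioned residual over polynomials of degree at most $q$ that equal one at zero. The polynomial $(1-x/2)^q$ is admissible, which gives the iteration count. ∎
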